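# A Short Proof of the Error Comparison for Density Estimators with Direct and Auxiliary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider kernel estimation of a marginal density from paired data in which either member of a pair may be missing. Bandyopadhyay, Bose and Sengupta ranked three estimators by integrated mean squared error, for a normal population and a normal kernel. Their comparison uses a common nonrandom bandwidth, and its best estimator uses the true conditional density. Keeping these two conventions, we derive the whole ranking from one observation: the better estimator is the conditional expectation of the worse one with its weights randomly shuffled. No bias, variance or Gaussian integral is computed. The proof gives strict inequalities, except where the estimators coincide, and it replaces normality by square integrability of the kernel and the target density. It also gives weak inequalities for nonnegative convex losses.

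## 1 Introduction

A tiger's trail may show clear prints of both hind feet, or of only one. If the aim is to estimate the density of measurements on the left foot, a trail showing only the right foot may still be informative. Bandyopadhyay, Bose and Sengupta (2010), hereafter BBS, were led by this example to ask whether such auxiliary observations can improve a kernel density estimator.

Their main result is an exact small sample comparison of integrated mean squared error (IMSE), stated as Theorem 3 and extended in Theorem 4. (We use the numbering of their 2009 preprint.) For the first part of Theorem 3, they evaluate Gaussian moments, obtain both IMSEs in closed form, and compare determinants through the Löwner order. The second part needs a separate minimization. Theorem 4 is left to an analogous calculation. We know of no other published proof of these theorems.

Kernel estimation from incomplete data was studied earlier by Titterington and Mill (1983) and Hazelton (2000). Yan et al. (2018) treat several incomplete data models by replacing the kernel with its conditional expectation given the observations. The argument closest to ours is that of Gelfand and Smith (1990, Section 2.6), reviewed by Robert and Roberts (2021). They note that conditioning every term of a kernel estimator preserves its mean and cannot increase its variance. Their two estimators have the same number of terms and the same weights, unlike the pairs compared by BBS. Related conditioning arguments for estimating a mean with auxiliary data appear in Cannings and Fan (2019, Section 1.1) and Lee et al. (2026, Section 2.1).

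In this article, we show that a random shuffle of the weights reduces all the comparisons of BBS to a single conditioning step. Both ingredients are classical. Improvement by conditioning is due to Rao (1945) and Blackwell (1947). Averaging an estimator over permutations of the sample goes back at least to Halmos (1946), and Marshall and Proschan (1965) gave convex inequalities for weighted sums of exchangeable variables. Our contribution is to combine the two devices for this problem. The proof does not rely on any result of these papers.

Let $(X,Y)$ be a pair of $p$-variate random vectors with joint density $f_{X,Y}$, marginal densities $f_X$ and $f_Y$, and conditional density $f_{Y|X=x}$. The data $D$ consist of mutually independent units of three kinds:

(i) pairs $(X_1,Y_1),\ldots,(X_n,Y_n)$ from $f_{X,Y}$;

(ii) unmatched auxiliary observations $X_{n+1},\ldots,X_{n+n_X}$ from $f_X$;

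(iii) unmatched direct observations $Y_{n+1},\ldots,Y_{n+n_Y}$ from $f_Y$.

The sample sizes are nonrandom. We write $m=n+n_Y$ for the number of observed $Y$'s, and assume $m\ge1$.

Section 2 defines the estimators and states the comparison. Section 3 gives two by-products of the argument, and Section 4 discusses its scope. The proofs are collected in the Appendix.

## 2 Estimation of the marginal density

Let $K$ be an integrable and square integrable function on $R$ with $\int K(u)\,du=1$. For a nonrandom bandwidth $h>0$, common to all the estimators, put

$$K_h(u)=\frac1{h^p}\prod_{j=1}^pK\left(\frac{u_j}{h}\right),\qquad u\in R^p.$$

For a random function $g$, let $IMSE(g)=E\int\{g(y)-f_Y(y)\}^2dy$.

### 2.1 Two families of estimators

The first family gives nonrandom real weights $w_1,\ldots,w_m$ to the direct observations:

$$\hat f_w(y)=\sum_{i=1}^m w_iK_h(y-Y_i),\qquad \sum_{i=1}^m w_i=1. \tag{2.1}$$

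The second uses $r$ of the unmatched auxiliary observations, where $0\le r\le n_X$:

$$\tilde f_r(y)=\frac1{m+r}\left\{\sum_{i=1}^mK_h(y-Y_i)+\sum_{j=1}^r\int K_h(y-z)f_{Y|X=X_{n+j}}(z)\,dz\right\}. \tag{2.2}$$

The conditional density in (2.2) is the true one, as it is in the IMSE calculation of BBS.

These families contain the three estimators to be compared.

(i) *Marginal data estimator.* The ordinary kernel estimator based on $Y_1,\ldots,Y_m$ is $\tilde f_0$. It is equation (2.15) of BBS, and reduces to their (2.13) when $n_Y=0$.

(ii) *Auxiliary data estimator.* The estimator $\tilde f_{n_X}$ is their (2.21), and reduces to their (2.19) when $n_Y=0$.

(iii) *Likelihood based estimator.* For $n_Y\ge1$, their estimator (2.10), obtained from the nonparametric maximum likelihood estimator, is $\hat f_{w^*}$ with

$$w_i^*=\frac1{m+n_X}\quad(1\le i\le n),\qquad w_i^*=\frac{n_X+n_Y}{n_Y(m+n_X)}\quad(n<i\le m). \tag{2.3}$$

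### 2.2 Comparison of integrated mean squared errors

**Theorem 1** *Suppose $f_Y$ is square integrable, and let $\hat f_w$ and $\tilde f_r$ be given by (2.1) and (2.2). Then*

$$IMSE(\tilde f_r)<IMSE(\hat f_w)<\infty,$$

*unless $r=0$ and $w_1=\cdots=w_m$, in which case the two estimators coincide.*

The idea is to regard $\hat f_w$ as giving weight zero to the $r$ missing $Y$'s. Shuffling all $m+r$ weights leaves its error distribution unchanged. Averaging over the shuffle and the missing values then produces exactly $\tilde f_r$.

Two choices of $r$ and $w$ give the ranking of BBS.

**Corollary 1** *Suppose $f_Y$ and the kernel $K$ are square integrable, as they are when $f_{X,Y}$ is a $2p$-variate normal density and $K$ is the standard normal density.*

*(i) If $n_X\ge1$, then $IMSE(\tilde f_{n_X})<IMSE(\tilde f_0)$.*

*(ii) If $n,n_X,n_Y\ge1$, then $IMSE(\tilde f_0)<IMSE(\hat f_{w^*})$.*

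Part (i) is Theorem 4 of BBS, and its case $n_Y=0$ is their Theorem 3(i). Part (ii) is their Theorem 3(ii).

**Remark 1** The conditions on the sample sizes exclude only cases in which there is nothing to compare. The estimators in (i) coincide when $n_X=0$. In (ii), formula (2.3) needs $n_Y\ge1$, and the estimators coincide when $n=0$ or $n_X=0$.

## 3 Other losses and large sample behaviour

Let $N=m+r$, and let $Y_{m+1},\ldots,Y_N$ be the unobserved partners of $X_{n+1},\ldots,X_{n+r}$. The shuffle also handles losses other than squared error, and competitors that have access to these missing values.

**Theorem 2** *Let $\ell:R\to[0,\infty)$ be convex, and let $v_1,\ldots,v_N$ be nonrandom real numbers with sum one. At every $y$ with $E|K_h(y-Y_1)|<\infty$, and hence at almost every $y$,*

$$E\,\ell\big(\tilde f_r(y)-f_Y(y)\big)\le E\,\ell\Big(\sum_{i=1}^Nv_iK_h(y-Y_i)-f_Y(y)\Big).$$

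For example, the ranking in Corollary 1 holds, with weak inequalities, for integrated mean absolute error and any joint density. The choice $v_i=1/N$ shows that $\tilde f_r$ is at least as good as the ordinary kernel estimator based on the completed sample. It therefore inherits the mean square consistency of that estimator.

**Corollary 2** *Suppose $f_Y$ is bounded, and continuous at $y$. If $h\to0$ and $Nh^p\to\infty$, then $E\{\tilde f_r(y)-f_Y(y)\}^2\to0$.*

## 4 Discussion

Normality makes the IMSEs computable, but plays no part in their order. One could also remove it by extending the argument of Gelfand and Smith. That route would check that the estimators have equal bias, expand their variances, bound each imputed term by conditioning, and minimize a sum of squared weights. After the shuffle, only the conditioning step is needed. The difference of the IMSEs appears directly as the mean of a square, in (A.2) below, and the same identity serves for all three statements of BBS.

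Like the theorems of BBS, our results do not cover an estimated conditional density or a bandwidth chosen from the data. Their simulations use both, so Theorem 2 does not conflict with the better performance of the completed sample estimator reported there. Knowing the conditional density is a substantial advantage. Indeed, Corollary 1(i) gives a strict gain even when $X$ and $Y$ are independent, because the conditional density is then $f_Y$ itself.

## Appendix

**Proof of Theorem 1.** Put $N=m+r$. Enlarging the probability space if necessary, regard each $X_{n+j}$, $1\le j\le r$, as the recorded member of a pair $(X_{n+j},Y_{m+j})$ from $f_{X,Y}$, independent of the other units. Then $Y_1,\ldots,Y_N$ are i.i.d. With $U_i(y)=K_h(y-Y_i)$, definition (2.2) reads

$$\tilde f_r(y)=\frac1N\sum_{i=1}^NE\{U_i(y)\mid D\}.$$

Set $w_i=0$ for $m<i\le N$. Let $\pi$ be a uniformly random permutation of $\{1,\ldots,N\}$, independent of all the $X$'s and $Y$'s, and define

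$$T=\sum_{i=1}^Nw_{\pi(i)}U_i.$$

Reordering an i.i.d. sample does not change its distribution, so $T$ is distributed as $\hat f_w$. Their common IMSE is finite, since $K_h$ and $f_Y$ are square integrable. As $Ew_{\pi(i)}=1/N$, we have, for almost every $y$,

$$E\{T(y)\mid D\}=\tilde f_r(y). \tag{A.1}$$

Thus $T(y)-\tilde f_r(y)$ is orthogonal to $\tilde f_r(y)-f_Y(y)$, which is a function of $D$. Squaring their sum, taking expectations and integrating over $y$ gives

$$IMSE(\hat f_w)=IMSE(\tilde f_r)+E\int\{T(y)-\tilde f_r(y)\}^2dy. \tag{A.2}$$

It remains to see that the last term is positive. Outside the exceptional case, two of the $N$ weights differ, say $w_a\ne w_b$. Take a permutation with $\pi(1)=a$ and $\pi(2)=b$. Interchanging these two values leaves $\tilde f_r$ fixed and changes $T$ by $(w_b-w_a)(U_1-U_2)$. This change is almost surely nonzero in $L^2(R^p)$, because $Y_1\ne Y_2$ almost surely and a nonzero integrable function cannot be periodic. So, for almost every completed sample, at least one of the two permutations gives $T\ne\tilde f_r$ in $L^2(R^p)$. Each has probability $1/N!>0$, and the inequality is strict. □

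**Proof of Corollary 1.** (i) Apply Theorem 1 with $r=n_X\ge1$ and $w_i=1/m$, so that $\hat f_w=\tilde f_0$.

(ii) Apply Theorem 1 with $r=0$ and $w=w^*$. These weights sum to $(n+n_X+n_Y)/(m+n_X)=1$, and they are not all equal, since $w_m^*/w_1^*=1+n_X/n_Y>1$. □

**Proof of Theorem 2.** Form $T$ as above, with $v$ in place of $w$. Then $T(y)$ is distributed as $\sum_iv_iU_i(y)$, and (A.1) holds whenever $E|U_1(y)|<\infty$. This is so for almost every $y$, because $\int E|U_1(y)|\,dy=\int|K_h(u)|\,du<\infty$. Jensen's inequality gives

$$\ell\big(\tilde f_r(y)-f_Y(y)\big)\le E\big\{\ell\big(T(y)-f_Y(y)\big)\mid D\big\},$$

and the result follows on taking expectations. □

**Proof of Corollary 2.** Since $f_Y$ is bounded, Theorem 2 applies at $y$. Take $\ell(t)=t^2$ and $v_i=1/N$, and write $K_1$ for the product kernel with bandwidth one. Splitting the right side into squared bias and variance, and bounding the variance by $E\{U_1(y)^2\}/N$, we obtain

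$$E\{\tilde f_r(y)-f_Y(y)\}^2\le\left[\int K_1(t)\{f_Y(y-ht)-f_Y(y)\}\,dt\right]^2+\frac{\sup f_Y}{Nh^p}\int K_1(t)^2\,dt.$$

The first term tends to zero by dominated convergence, and the second because $Nh^p\to\infty$. □

## References

Bandyopadhyay, S., Bose, A. and Sengupta, D. (2010). Nonparametric estimation of multivariate density with direct and auxiliary data and application. *Indian J. Pure Appl. Math.* **41**, 251–274. Preprint dated May 28, 2009.

Blackwell, D. (1947). Conditional expectation and unbiased sequential estimation. *Ann. Math. Statist.* **18**, 105–110.

Cannings, T.I. and Fan, Y. (2019). The correlation-assisted missing data estimator. arXiv:1911.01859.

Gelfand, A.E. and Smith, A.F.M. (1990). Sampling-based approaches to calculating marginal densities. *J. Amer. Statist. Assoc.* **85**, 398–409.

Halmos, P.R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* **17**, 34–43.

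Hazelton, M.L. (2000). Marginal density estimation from incomplete bivariate data. *Statist. Probab. Letters* **47**, 75–84.

Lee, G., Shekhar, S. and Kim, I. (2026). A semi-supervised kernel two-sample test. arXiv:2605.01775.

Marshall, A.W. and Proschan, F. (1965). An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* **12**, 87–90.

Rao, C.R. (1945). Information and the accuracy attainable in the estimation of statistical parameters. *Bull. Calcutta Math. Soc.* **37**, 81–91.

Robert, C.P. and Roberts, G.O. (2021). Rao-Blackwellization in the MCMC era. arXiv:2101.01011.

Titterington, D.M. and Mill, G.M. (1983). Kernel-based density estimates from incomplete data. *J. Roy. Statist. Soc. Ser. B* **45**, 258–266.

Yan, T., Qu, L., Li, Z. and Yuan, A. (2018). Conditional kernel density estimation for some incomplete data models. *Electron. J. Statist.* **12**, 1299–1329.
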